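# PRIVATE SEMIDEFINITE PROGRAMMING WITH PUBLIC CONSTRAINTS BY MATRIX GUMBEL PEELING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private selection maximizes a linear score over the probability simplex when one individual may change every score. Its matrix counterpart maximizes $\langle X,P\rangle$ over $d\times d$ positive semidefinite matrices of unit trace, when one individual may change $X$ by $\Delta$ in operator norm. We study this problem with $r$ public linear constraints, $1\le r\le d^2$, which the output must satisfy exactly. Gaussian perturbation of $X$ has error of order $\Delta d/\varepsilon$. We show that, for $\varepsilon\le1$, polynomially small $\delta$ and up to logarithmic factors, the optimal worst-case error at constant success probability is
$$\Delta\, r^{1/4}\sqrt d\,/\varepsilon .$$
The upper bound rests on a matrix Gumbel mechanism, whose trade-off function is exactly that of $d$ scalar Gumbel mechanisms. A peeling algorithm repeatedly removes one output of this mechanism from a regularized optimum and solves again for the remainder. It needs no eigengap or feasibility margin, and the size of $X$ affects only the number of rounds. For the Max-Cut relaxation with signed weights, the optimal error in the same regime is $\Delta d^{7/4}/\varepsilon$ up to logarithmic factors, against $\Delta d^2/\varepsilon$ for Gaussian perturbation.

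## 1 INTRODUCTION

Differential privacy (DP) (Dwork et al., 2006) limits the influence of one individual on a released result. How much noise it requires depends heavily on what is released. Suppose that an individual can move each of $d$ scores by $\Delta$. Publishing all the scores requires noise of order $\Delta\sqrt d$. Selecting the best $k$ requires only $\Delta\sqrt k$, up to logarithms, and peeling with Gumbel noise achieves this (Durfee & Rogers, 2019).

Anonymous (n.d.) studied Gumbel noise as a mechanism in its own right, within the $f$-DP framework of Dong et al. (2022), and used it in a peeling algorithm that returns both indices and values. That paper expresses the trade-off function of $k$ Gumbel mechanisms through the $\chi^2(2k)$ distribution. This formula is our starting point. A Gumbel variable is the logarithm of half the squared length of a planar Gaussian vector. Adding Gumbel noise to the logarithms of positive numbers therefore amounts to sampling Gaussian vectors with a diagonal covariance, and in that form the mechanism makes sense for every positive definite matrix.

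We use this mechanism to solve the matrix version of selection. For public symmetric matrices $A_1,\dots,A_r$ and a public closed convex set $\mathcal B\subseteq\mathbb R^r$, consider the semidefinite program (SDP)
$$
\mathrm{OPT}(X)=\max_{P\in\mathcal K}\langle X,P\rangle,\qquad 
\mathcal K=\big\{P\succeq0:\ \operatorname{Tr}P=1,\ (\langle A_i,P\rangle)_{i\le r}\in\mathcal B\big\}\neq\emptyset. \tag{1}
$$
Equalities and inequalities are both allowed. The objective $X$ is private, with sensitivity $\Delta$ in operator norm. For example, $X$ may be a sum of users' covariance matrices, each of bounded norm and arbitrary rank. A diagonal $X$ without constraints gives ordinary selection, and a general $X$ without constraints gives the top eigenvector problem.

Problem (1) always has an optimizer of rank $O(\sqrt r)$ (Barvinok, 1995; Pataki, 1998). This rank is the analogue of the $k$ in top-$k$ selection. We ask whether a private algorithm can pay only for this rank while remaining exactly feasible. The answer is yes, up to logarithmic factors, and in the worst case it cannot pay less.

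### 1.1 Related Works

Operator-norm adjacency was proposed by Kapralov & Talwar (2013), who obtained error of order $d/\varepsilon$ for the top eigenvector under pure DP. Under $(\varepsilon,\delta)$-DP, Hardt & Roth (2013) and Hardt & Price (2014) reached order $\sqrt d$ under assumptions on spectral decay or eigengaps. Recent work treats incoherent matrices (d'Orsi & Novikov, 2025) and gap-free guarantees for stochastic data (Ene & Nguyen, 2026; Gu et al., 2026). These eigenvector algorithms do not handle side constraints.

Two general methods do apply to (1). One adds Gaussian noise to $X$, as in Dwork et al. (2014), and the other is the regularized exponential mechanism of Gopi et al. (2023). Both have error at least of order $d$ in their general guarantees. We know of no earlier $o(d)$ bound for (1) with general constraints and unrestricted $X$. Private linear programming has been studied under several adjacency notions (Hsu et al., 2014; Ene et al., 2025), and Pagh et al. (2025) extended one-shot selection to spanning trees.

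Several ingredients of our proofs are known. Privacy of Gaussian samples with a data-dependent covariance was used by Blocki et al. (2012) and Alabi et al. (2023). Section 2 recasts that fact in terms of Gumbel mechanisms, with the moment accounting of Mironov (2017). Stability through regularization goes back to Chaudhuri et al. (2011), and entropy combined with a logarithmic barrier appears in bandit algorithms (Bubeck et al., 2018). Gaussian rounding of SDPs is classical (Goemans & Williamson, 1995; So et al., 2008), but it preserves general constraints only approximately. Our repair step is a move inside the Dikin ellipsoid (Nesterov & Nemirovskii, 1994). The lower bound uses fingerprinting (Bun et al., 2014) and the group privacy argument of Steinke & Ullman (2016).

### 1.2 Contributions

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/e$ and $1\le r\le d^2$. We write $L=\ln(1/\delta)$ and $\ell=\ln(ed)$.

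- We give an $(\varepsilon,\delta)$-DP peeling algorithm for (1) whose output always lies in $\mathcal K$ (Theorem 1). With probability at least $0.7$, its error is
$$O\Big(\frac{\Delta\ell}{\varepsilon}\sqrt{d(\sqrt r+L)L}\Big)+8e^{-J}\|X\|$$
(Theorem 2). Here $J$ is the number of epochs, which can be increased at no privacy cost.
- For $e^{-cd\sqrt r}\le\delta\le(\varepsilon/d)^2$, we exhibit a program with at most $r$ constraints on which every private algorithm with feasible output has error $\Omega(\Delta r^{1/4}\sqrt{dL}/\varepsilon)$ (Theorem 3). The two bounds differ by a factor $O(\ell\sqrt{1+L/\sqrt r})$.
- In the same range of $\delta$ and up to the same factor, we determine the optimal error for the signed Max-Cut relaxation (Corollary 1) and for Schatten-$q$ sensitivity with $q\ge2$ (Corollary 2).

**Notations:** Square matrices are real and symmetric unless stated otherwise, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The operator, Frobenius and Schatten-$q$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$. We put $A_0=I$ and $H(P)=-\operatorname{Tr}(P\ln P)$. The distribution $\mathrm{Gum}(\mu,1)$ has CDF $1-\exp(-e^{x-\mu})$. The error of $\hat P\in\mathcal K$ is $\mathrm{OPT}(X)-\langle X,\hat P\rangle$. The letters $c,C$ denote positive absolute constants.

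**Mathematical details:** All proofs are in the appendices. We assume exact Gaussian sampling and exact solution of convex programs. Finite precision is not analyzed.

## 2 THE MATRIX GUMBEL MECHANISM

Two inputs are neighbors if $\|X-X'\|\le\Delta$. Our upper bounds therefore apply to any matrix-valued database query with this sensitivity.

**Definition 1 ($(\varepsilon,\delta)$-DP).** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in\mathcal S)\le e^\varepsilon\Pr(\mathcal M(X')\in\mathcal S)+\delta$ for all neighbors $X,X'$ and all events $\mathcal S$.*

The trade-off function $T(\cdot,\cdot)$ of two distributions gives the smallest type II error of a test between them at each type I error.

### 2.1 Reduction to Scalar Gumbel Mechanisms

**Definition 2 (Matrix Gumbel mechanism).** *For $P\succ0$, draw independent $g_1,g_2\sim\mathcal N(0,I_d)$ and output*
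$$\mathcal G(P)=P^{1/2}WP^{1/2},\qquad W=\tfrac12(g_1g_1^\top+g_2g_2^\top).$$

The output is positive semidefinite, has rank at most two and has mean $P$. For every $v\ne0$, the variable $\ln(v^\top\mathcal G(P)v)$ is distributed as $\ln(v^\top Pv)+\mathrm{Gum}(0,1)$.

For $P,P'\succ0$, let $e^{\mu_1},\dots,e^{\mu_d}$ be the eigenvalues of $P^{-1}P'$, and put
$$\operatorname{dist}(P,P')=\Big(\sum_i\mu_i^2\Big)^{1/2}.$$

**Lemma 1.** *Testing $\mathcal G(P)$ against $\mathcal G(P')$ admits a sufficient statistic whose respective laws are $\mathrm{Gum}(0,1)^d$ and $\prod_i\mathrm{Gum}(\mu_i,1)$. In particular,*
$$T\big(\mathcal G(P),\mathcal G(P')\big)=T\Big(\mathrm{Gum}(0,1)^d,\ \prod_{i=1}^d\mathrm{Gum}(\mu_i,1)\Big).$$

For $P'=e^\mu P$, the symmetrization of this curve is the $(d,\mu)$-Gumbel DP curve of Anonymous (n.d.).

### 2.2 Composition

The shifts $\mu_i$ arising from (1) have different sizes and signs, so the consistency assumption of that paper is not available. It is enough to control their Euclidean norm.

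**Lemma 2.** *Suppose that round $t$ of a finite adaptive procedure releases $\mathcal G(P_t)$, where $P_t$ depends on the input and on earlier outputs. Suppose that, for every history, the matrices used on neighboring inputs satisfy $\operatorname{dist}(P_t,P_t')\le s_t$, where the fixed numbers $s_t$ obey*
$$\max_t s_t\le\frac{\varepsilon}{6L},\qquad \sum_t s_t^2\le\frac{\varepsilon^2}{9L}.$$
*Then the sequence of outputs is $(\varepsilon,\delta)$-DP.*

## 3 PRIVATE SEMIDEFINITE PROGRAMMING UNDER THE MATRIX GUMBEL MECHANISM

We may assume that $\mathcal K$ contains a positive definite matrix. Otherwise, restrict all matrices to the range of a member of $\mathcal K$ of maximal rank. By convexity this range contains the range of every member. The restriction is public and does not increase sensitivity. We keep the original $d$ in all parameters, since the proofs use it only as an upper bound on the dimension.

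### 3.1 The Peeling Algorithm

For $\gamma,\lambda>0$, define the strictly concave function
$$F_X(P)=\langle X,P\rangle+\gamma H(P)+\lambda\ln\det P. \tag{2}$$
The algorithm relies on two properties of it. The first is that its maximizer is stable in the distance required by Lemma 2.

**Lemma 3.** *Let $\mathcal C$ be a compact convex set of positive semidefinite matrices of trace $\tau$ that contains a positive definite matrix. Let $P,P'$ maximize $F_X,F_{X'}$ over $\mathcal C$, where $\|X-X'\|\le\Delta$. Then*
$$\operatorname{dist}(P,P')^2\le\frac{\tau\Delta^2}{4\gamma\lambda}.$$

The two regularizers cost about $\gamma\ln d+\lambda d$ in objective value, whereas stability depends on the product $\gamma\lambda$. Balancing them shows that one private sample costs about $\Delta\sqrt{d\ln d}$.

A sample satisfies the constraints only in expectation. We therefore commit to a small multiple $\eta$ of it and require the rest of the solution to correct the violation. In coordinates where $P=I$, the correction has Frobenius norm about $\eta\sqrt r$, so it stays inside the semidefinite cone for $\eta$ nearly as large as $1/\sqrt r$. The second property makes this precise.

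**Lemma 4.** *Let $P\succ0$ with $\operatorname{Tr}P\le4$. Let $\theta\ge8$, $N\ge11\theta\sqrt{r+1}$ and $\eta=1/N$. Jointly with $Q=\mathcal G(P)$, one can define random matrices $\tilde Q\succeq0$ and $P^+$ such that:*

*(a) $\Pr(\tilde Q\ne Q)\le e^{-\theta}$ and $\mathbb E\tilde Q=P$;*

*(b) $\frac12P\preceq P^+\preceq\frac32P$, and $\langle A_i,\eta\tilde Q+(1-\eta)P^+\rangle=\langle A_i,P\rangle$ for $i=0,\dots,r$;*

*(c) $\mathbb EF_X(P^+)\ge F_X(P)-(\gamma+\lambda d)/(4N)$.*

The matrices $\tilde Q$ and $P^+$ appear only in the analysis.

The algorithm runs in epochs. Each epoch peels off a constant fraction of the remaining trace on average, so later epochs matter less and can use more noise. Set
$$\theta_0=8+\ln(r+1),\qquad N_0=\big\lceil11\theta_0\sqrt{r+1}\,\big\rceil,\qquad s_0=\frac{\varepsilon}{6\sqrt{L(N_0+L)}},$$
and for $j\ge0$ set
$$N_j=(j+1)N_0,\qquad s_j=\frac{s_0}{(j+1)^2},\qquad \gamma_j=\frac{\Delta}{s_j}\sqrt{\frac d\ell},\qquad \lambda_j=\frac{\Delta}{s_j}\sqrt{\frac\ell d}. \tag{3}$$

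---

**Algorithm 1** Peeling under the Matrix Gumbel Mechanism

**Input:** private matrix $X$, public set $\mathcal K$, parameters $\Delta,\varepsilon,\delta$, public number of epochs $J$

1. Set $S=0$.
2. **For** $j=0,\dots,J-1$: set $w=1-\operatorname{Tr}S$, $\eta=1/N_j$ and $(\gamma,\lambda)=(\gamma_j,\lambda_j)$, and repeat the following $N_j$ times.
   - (i) Compute $P=\arg\max\{F_X(P):P\succ0,\ S+wP\in\mathcal K\}$.
   - (ii) Draw $Q=\mathcal G(P)$.
   - (iii) If no $M\in\mathcal K$ satisfies $M\succ S+\eta wQ$, go to step 3.
   - (iv) Update $S\leftarrow S+\eta wQ$ and then $w\leftarrow(1-\eta)w$.
3. Choose $\hat P\in\mathcal K$ with $\hat P\succeq S$, using only $S$ and $\mathcal K$ (for example, the one of least Frobenius norm).

**Output:** $\hat P$

---

The algorithm makes at most $N_0J(J+1)/2=O(\ell\sqrt r\,J^2)$ rounds. Each consists of a convex optimization and a convex feasibility test.

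**Theorem 1.** *For every $J$, Algorithm 1 is $(\varepsilon,\delta)$-DP and always outputs a member of $\mathcal K$.*

**Theorem 2.** *For every $X$ and $J$, with probability at least $0.7$,*
$$\mathrm{OPT}(X)-\langle X,\hat P\rangle\le\frac{400\Delta}{\varepsilon}\sqrt{d\ell L(N_0+L)}+8e^{-J}\|X\|.$$
*The first term is at most $C\Delta\ell\sqrt{d(\sqrt r+L)L}/\varepsilon$.*

If $X$ is a sum of $n$ contributions of norm at most $\Delta$, then $J=\lceil\ln n\rceil$ makes the second term at most $8\Delta$. Privacy does not depend on such a bound being correct.

### 3.2 Privacy-Utility Performance Comparison

We now compare Algorithm 1 with all private algorithms that return feasible points.

**Theorem 3.** *Suppose that $e^{-cd\sqrt r}\le\delta\le(\varepsilon/d)^2$. There is a set $\mathcal K$ of the form (1), with at most $r$ equality constraints, that has the following property. If an $(\varepsilon,\delta)$-DP mechanism with values in $\mathcal K$ has error at most $E$ with probability at least $2/3$ on every $X$ with $\|X\|\le\Delta d^3/\varepsilon$, then*
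$$E\ge c\,\Delta\,r^{1/4}\sqrt{dL}/\varepsilon .$$

The table gives the errors in units of $\Delta/\varepsilon$, omitting factors of $\ell$ and $L$ and taking $J$ large.

| | General $r$ | $r=O(1)$ | $r=d$ | $r=d^2$ |
|---|---|---|---|---|
| Gaussian perturbation of $X$ | $d$ | $d$ | $d$ | $d$ |
| Algorithm 1 | $r^{1/4}d^{1/2}$ | $d^{1/2}$ | $d^{3/4}$ | $d$ |
| Lower bound (worst $\mathcal K$) | $r^{1/4}d^{1/2}$ | $d^{1/2}$ | $d^{3/4}$ | $d$ |

The first row follows because the Frobenius sensitivity is $\Delta\sqrt d$, and the operator norm of the noise contributes another factor $\sqrt d$.

The worst case at $r=d$ is already attained by a standard program.

**Corollary 1.** *Consider maximizing $\langle X,\Gamma\rangle$ over $\Gamma\succeq0$ with unit diagonal, for arbitrary symmetric $X$. Some $(\varepsilon,\delta)$-DP algorithm returns a feasible $\Gamma$ whose error, with probability at least $0.7$, is at most*
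$$C\Delta\,\ell\, d^{7/4}\sqrt{L(1+L/\sqrt d)}\,/\varepsilon+8de^{-J}\|X\|.$$
*If $e^{-cd^{3/2}}\le\delta\le(\varepsilon/d)^2$, every $(\varepsilon,\delta)$-DP algorithm with feasible output needs error $c\Delta d^{7/4}\sqrt L/\varepsilon$, in the sense of Theorem 3.*

The cost of the constraints fades as the sensitivity norm moves from the operator norm to the Frobenius norm.

**Corollary 2.** *Let $2\le q\le\infty$, and call $X,X'$ neighbors if $\|X-X'\|_q\le\Delta$. Some $(\varepsilon,\delta)$-DP algorithm for (1) returns a feasible point whose error, with probability at least $2/3$, is at most*
$$C\Delta\,\ell\, r^{-1/(2q)}\sqrt{d(\sqrt r+L)L}\,/\varepsilon+8e^{-J}\|X\|.$$
*Theorem 3 holds for this adjacency with the lower bound $c\Delta r^{1/4-1/(2q)}\sqrt{dL}/\varepsilon$.*

## 4 CONCLUSION

The Gumbel mechanism and the peeling method both extend from score vectors to matrices. Together they solve unit-trace SDPs with a private objective and public constraints, with exact feasibility. For polynomially small $\delta$, the worst-case error is optimal up to logarithmic factors, and the constraints cost the square root of the Barvinok–Pataki rank.

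The factor $\ell\sqrt{1+L/\sqrt r}$ between the two bounds remains open. The bounds are also worst-case over programs and objectives: when $X$ is known to be diagonal, scalar selection algorithms can be much more accurate. A bound that adapts to the structure of a given program, and a treatment of private constraints, are natural next questions.

## REFERENCES

D. Alabi, P. K. Kothari, P. Tankala, P. Venkat, and F. Zhang. Privately estimating a Gaussian: Efficient, robust, and optimal. *STOC*, 2023.

Anonymous. Private top-k selection under Gumbel differential privacy guarantees. Manuscript under double-blind review, n.d.

A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 13, 1995.

J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

S. Bubeck, M. B. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

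M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 12, 2011.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *JRSS B*, 84(1), 2022.

T. d'Orsi and G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.

D. Durfee and R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. *NeurIPS*, 2019.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. *STOC*, 2014.

A. Ene and H. L. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614, 2026.

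A. Ene, H. L. Nguyen, T. D. Nguyen, and A. Vladu. Solving linear programs with differential privacy. arXiv:2507.10946, 2025.

M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 42(6), 1995.

S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Private convex optimization in general norms. *SODA*, 2023.

A. Gu, S. Kumar, K. Tian, and C. Yang. Gap-free streaming PCA beyond rank-one updates: Near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NIPS*, 2014.

M. Hardt and A. Roth. Beyond worst-case analysis in private singular vector computation. *STOC*, 2013.

J. Hsu, A. Roth, T. Roughgarden, and J. Ullman. Privately solving linear programs. *ICALP*, 2014.

M. Kapralov and K. Talwar. On differentially private low rank approximation. *SODA*, 2013.

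I. Mironov. Rényi differential privacy. *CSF*, 2017.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

R. Pagh, L. Retschmeier, H. Wu, and H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. *Proceedings of the ACM on Management of Data*, 3(2), 2025.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2), 1998.

A. M.-C. So, Y. Ye, and J. Zhang. A unified theorem on SDP rank reduction. *Mathematics of Operations Research*, 33(4), 2008.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

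J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

## A PROOF OF LEMMA 1

Write the output as $Q=ZZ^\top/2$. The two columns of $Z$ are independent centered Gaussians with covariance $P$ under the first hypothesis and $P'$ under the second. Choose an invertible, not necessarily symmetric, matrix $B$ with $BPB^\top=I$ and $BP'B^\top=\operatorname{diag}(e^{\mu_i})$.

Under either hypothesis the rows of $BZ$ are independent isotropic planar Gaussians. The likelihood ratio therefore depends only on their squared lengths, that is, on the numbers $(BQB^\top)_{ii}$. These are functions of $Q$. They are independent exponential variables, with means $1$ under $P$ and $e^{\mu_i}$ under $P'$. Their logarithms have the stated Gumbel laws. ∎

## B PROOF OF LEMMA 2

Let $\alpha=1+2L/\varepsilon$. Then $\alpha\le3L/\varepsilon$, so $\alpha s_t\le1/2$. Let $f,f'$ be the exponential densities with means $1$ and $e^\mu$, where $|\alpha\mu|\le1/2$. Then
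$$\int f^\alpha (f')^{1-\alpha}=\frac{e^{\alpha\mu}}{1+\alpha(e^\mu-1)}\le\frac{e^{\alpha\mu}}{1+\alpha\mu}\le e^{\alpha^2\mu^2},$$
where the last step uses $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. By Lemma 1, the corresponding integral for round $t$ is at most $e^{\alpha^2s_t^2}$, whatever the history.

Let $\Lambda$ be the likelihood ratio of the whole transcript under $X$ against $X'$. Conditioning on one round at a time gives
$$\mathbb E_X\Lambda^{\alpha-1}\le \exp\Big(\alpha^2\sum_ts_t^2\Big)\le e^L.$$
Markov's inequality yields $\Pr_X(\Lambda>e^\varepsilon)\le e^{L-(\alpha-1)\varepsilon}=\delta$, which implies $(\varepsilon,\delta)$-DP. ∎

## C PROOF OF LEMMA 3

The function $F_X$ is strictly concave and tends to $-\infty$ at singular matrices. Hence both maximizers exist, are unique and are positive definite. Its gradient is $X-\gamma(\ln P+I)+\lambda P^{-1}$.

Add the optimality conditions $\langle\nabla F_X(P),P'-P\rangle\le0$ and $\langle\nabla F_{X'}(P'),P-P'\rangle\le0$. With $a=\|P'-P\|_1$, this gives
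$$\gamma\langle\ln P'-\ln P,\,P'-P\rangle+\lambda\langle P^{-1}-P'^{-1},\,P'-P\rangle\le\langle X'-X,\,P'-P\rangle\le\Delta a .$$

The quantum Pinsker inequality (Watrous, 2018) states that $\operatorname{Tr}\rho(\ln\rho-\ln\rho')\ge\frac12\|\rho-\rho'\|_1^2$ for positive definite $\rho,\rho'$ of unit trace. Applying it in both directions to $P/\tau$ and $P'/\tau$ shows that the first inner product is at least $a^2/\tau$. The second inner product equals
$$\sum_i(e^{\mu_i}+e^{-\mu_i}-2)\ge\operatorname{dist}(P,P')^2.$$
Therefore $\lambda\operatorname{dist}(P,P')^2\le\Delta a-\gamma a^2/\tau\le\tau\Delta^2/(4\gamma)$. ∎

## D PROOF OF LEMMA 4

**The part of the noise seen by the constraints.** In the space of symmetric matrices, let $\Pi$ be the orthogonal projection onto
$$\operatorname{span}\{P^{1/2}A_iP^{1/2}:0\le i\le r\}.$$
Write $Q=P^{1/2}WP^{1/2}$ and $\xi=\Pi(W-I)$. For symmetric $A$ we have $\operatorname{Var}\langle A,W\rangle=\|A\|_F^2$. Thus $W-I$ has identity covariance, $\xi$ has covariance $\Pi$, and $\mathbb E\|\xi\|_F^2\le r+1$.

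The entries of $\xi$ lie in the second Gaussian chaos, so the Ornstein–Uhlenbeck operator $U_\rho$ satisfies $U_\rho\xi=\rho^2\xi$. Hence $\rho^2\|\xi\|_F\le U_\rho(\|\xi\|_F)$ pointwise. Nelson's (1973) inequality states that $\|U_\rho f\|_{L^\theta}\le\|f\|_{L^2}$ for $\rho^2=1/(\theta-1)$. It gives
$$\big(\mathbb E\|\xi\|_F^\theta\big)^{1/\theta}\le\theta\sqrt{r+1}.$$

**Proof of (a).** The variable $\|\xi\|_F^2$ is a nonconstant polynomial in Gaussian variables, so it has no atoms. Choose $a$ such that $\mathcal E=\{\|\xi\|_F>a\}$ has probability exactly $e^{-\theta}$. Define $\tilde W=W$ outside $\mathcal E$ and $\tilde W=\mathbb E[W\mid\mathcal E]$ on $\mathcal E$. Put
$$\tilde Q=P^{1/2}\tilde WP^{1/2},\qquad\tilde\xi=\Pi(\tilde W-I).$$
Since $\tilde W$ is a conditional expectation of $W$, it is positive semidefinite and has mean $I$. This proves (a).

**Proof of (b).** Both on $\mathcal E$ and outside it, $\|\tilde\xi\|_F\le\mathbb E[\|\xi\|_F\mid\mathcal E]$. By Hölder's inequality,
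$$\mathbb E[\|\xi\|_F\mid\mathcal E]\le\Pr(\mathcal E)^{-1/\theta}\big(\mathbb E\|\xi\|_F^\theta\big)^{1/\theta}\le e\theta\sqrt{r+1}.$$
Let $\kappa=\eta/(1-\eta)\le2/N$, and define
$$D=-\kappa P^{1/2}\tilde\xi P^{1/2},\qquad P^+=P+D.$$
Then $\|\kappa\tilde\xi\|\le2e/11<1/2$, which gives $\frac12P\preceq P^+\preceq\frac32P$. Moreover,
$$\eta\tilde Q+(1-\eta)P^+-P=\eta P^{1/2}\big[(\tilde W-I)-\Pi(\tilde W-I)\big]P^{1/2}.$$
By the definition of $\Pi$, the right side is orthogonal to every $A_i$. This proves (b).

**Proof of (c).** Since $\mathbb ED=0$, all terms linear in $D$ vanish in expectation. By Jensen's inequality, a positive semidefinite quadratic form has no larger expectation at $\tilde\xi$ than at $\xi$.

For the barrier, apply $\ln(1+x)\ge x-x^2$ to the eigenvalues of $-\kappa\tilde\xi$. This gives
$$\mathbb E\ln\det P^+\ge\ln\det P-\kappa^2(r+1). \tag{4}$$

For the entropy, the second derivative of $-H$ at $M\succ0$ in direction $D$ is
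$$h_M(D)=\int_0^\infty\operatorname{Tr}\big[D(M+uI)^{-1}D(M+uI)^{-1}\big]\,du .$$
This is decreasing in $M$ in the semidefinite order, because $\operatorname{Tr}(DADA)\le\operatorname{Tr}(DBDB)$ whenever $0\preceq A\preceq B$. Also $h_{P/2}=2h_P$. The segment from $P$ to $P^+$ lies above $P/2$, so Taylor's theorem gives
$$H(P^+)\ge H(P)+\langle\nabla H(P),D\rangle-h_P(D).$$

Work in an eigenbasis of $P$, with eigenvalues $\pi_a$. The logarithmic mean dominates the geometric mean, so
$$h_P(D)=\sum_{a,b}D_{ab}^2\,\frac{\ln\pi_a-\ln\pi_b}{\pi_a-\pi_b}\le\sum_{a,b}\frac{D_{ab}^2}{\sqrt{\pi_a\pi_b}}=\kappa^2\langle\tilde\xi,\Omega\tilde\xi\rangle .$$
Here the quotient is read as $1/\pi_a$ when $\pi_a=\pi_b$, and $\Omega$ is the positive operator $M\mapsto P^{1/2}MP^{1/2}$ on symmetric matrices. Its Hilbert–Schmidt norm is $(\sum_{a\le b}\pi_a\pi_b)^{1/2}\le\operatorname{Tr}P\le4$, and that of $\Pi$ is at most $\sqrt{r+1}$. Hence $\mathbb E\langle\xi,\Omega\xi\rangle=\operatorname{Tr}(\Pi\Omega)\le4\sqrt{r+1}$, and
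$$\mathbb EH(P^+)\ge H(P)-4\kappa^2\sqrt{r+1}. \tag{5}$$

Combine (4) and (5), using $N\ge88\sqrt{r+1}$ and $\sqrt{r+1}\le2d$:
$$F_X(P)-\mathbb EF_X(P^+)\le\frac4{N^2}\Big(\lambda(r+1)+4\gamma\sqrt{r+1}\Big)\le\frac{2\lambda d+4\gamma}{22N}\le\frac{\gamma+\lambda d}{4N}.\qquad∎$$

## E PROOF OF THEOREM 1

The algorithm maintains the invariant that $S\succeq0$ and that some $M\in\mathcal K$ satisfies $M\succ S$. This holds initially and is preserved by step (iii). Thus $w>0$, steps (i) and 3 are well defined, and $\hat P\in\mathcal K$.

The variables $S$ and $w$, the stopping decision and the output are functions of the sampled matrices $Q$ and public data. It suffices to show that the sequence of these matrices is private.

Fix a history in epoch $j$. The set $\mathcal C=\{P\succeq0:S+wP\in\mathcal K\}$ is then the same for $X$ and $X'$. Its members have trace $\tau=(1-\operatorname{Tr}S)/w$. At the start of the epoch $\tau=1$, and $\operatorname{Tr}S$ never decreases, so
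$$\tau\le(1-1/N_j)^{-N_j}\le4. \tag{6}$$
Lemma 3 and (3) give $\operatorname{dist}(P,P')^2\le\Delta^2/(\gamma_j\lambda_j)=s_j^2$. Finally, $s_j\le s_0\le\varepsilon/(6L)$ and
$$\sum_jN_js_j^2\le N_0s_0^2\sum_{j\ge0}(j+1)^{-3}\le\frac{2\varepsilon^2}{36L}\le\frac{\varepsilon^2}{9L}.$$
Lemma 2 applies. Rounds skipped after stopping contribute no privacy loss. ∎

## F PROOF OF THEOREM 2

**An auxiliary process.** Fix $X$. Consider the process that follows Algorithm 1 but replaces each $Q$ by the matrix $\tilde Q$ of Lemma 4. In epoch $j$ it uses $N=N_j$ and $\theta=(j+1)\theta_0$. The hypotheses of the lemma hold by (3) and (6).

Couple the two processes until the first replacement. Since $N_0\le12\theta_0\sqrt{r+1}$ and $\theta_0\le8\sqrt{r+1}$, Lemma 4(a) shows that they differ with probability at most
$$\sum_{j\ge0}N_je^{-(j+1)\theta_0}=\frac{N_0e^{-\theta_0}}{(1-e^{-\theta_0})^2}\le\frac{96e^{-8}}{(1-e^{-8})^2}<0.04. \tag{7}$$
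We now bound the expected error of the auxiliary process.

**One epoch.** Define
$$V(S)=\max\{\langle X,M\rangle:M\in\mathcal K,\ M\succeq S\},$$
so that $V(0)=\mathrm{OPT}(X)$. Condition on the state at the start of an epoch, drop the index $j$, and write $F=F_X$. Let $S_t,w_t$ be the values after $t$ rounds of this epoch. Then $w_t=(1-\eta)^t\omega$, where $\omega=1-\operatorname{Tr}S_0$. For $0\le t\le N$, let $P_t$ maximize $F$ over
$$\mathcal C_t=\{P\succeq0:S_t+w_tP\in\mathcal K\}.$$

For $t<N$, the matrix
$$S_{t+1}+w_{t+1}P_t^+=S_t+w_t\big(\eta\tilde Q_t+(1-\eta)P_t^+\big)$$
is positive semidefinite. By Lemma 4(b), it has the same trace and constraint values as $S_t+w_tP_t\in\mathcal K$. Hence $P_t^+\in\mathcal C_{t+1}$. Since $P_t^+\succ0$, the auxiliary process never stops at step (iii).

It follows that $F(P_{t+1})\ge F(P_t^+)$. By Lemma 4(b) and (6), the values $F(P_t)$ are bounded given the state at the start of the epoch. Lemma 4(c) therefore yields
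$$\mathbb EF(P_t)\ge F(P_0)-\tfrac14(\gamma+\lambda d),\qquad0\le t\le N. \tag{8}$$

Let $c_t=\eta(1-\eta)^t$ for $t<N$, and let $c_N=(1-\eta)^N$. These weights sum to one. Put $\bar P=\sum_{t=0}^Nc_t\,\mathbb EP_t$. Since $\mathbb E\tilde Q_t=\mathbb EP_t$,
$$\mathbb E[S_N+w_NP_N]=S_0+\omega\bar P. \tag{9}$$
The left side lies in the compact convex set $\mathcal K$, so $\bar P\in\mathcal C_0$. Concavity and (8) give
$$F(\bar P)\ge F(P_0)-\tfrac14(\gamma+\lambda d). \tag{10}$$

**Removing the regularizers.** Let $P^\circ$ maximize $\langle X,\cdot\rangle$ over $\mathcal C_0$, and write $u(P)=\langle X,P\rangle+\gamma H(P)$. The midpoint of $\bar P$ and $P^\circ$ lies in $\mathcal C_0$ and dominates $\bar P/2$. Since $u$ is concave,
$$F(P_0)\ge F\Big(\frac{\bar P+P^\circ}2\Big)\ge F(\bar P)+\frac{u(P^\circ)-u(\bar P)}2-\lambda d\ln2 .$$
Members of $\mathcal C_0$ have unit trace, so $0\le H\le\ln d$ on $\mathcal C_0$. Together with (10), this gives
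$$\langle X,P^\circ-\bar P\rangle\le\gamma\ln d+2\lambda d\ln2+\tfrac12(\gamma+\lambda d)\le\gamma\ell+2\lambda d .$$
Now $V(S_0)=\langle X,S_0+\omega P^\circ\rangle$ and $V(S_N)\ge\langle X,S_N+w_NP_N\rangle$. By (9),
$$\mathbb EV(S_N)\ge V(S_0)-\omega(\gamma\ell+2\lambda d). \tag{11}$$

Also, $w_t\operatorname{Tr}P_t=1-\operatorname{Tr}S_t$, so each round multiplies the expected remaining trace by $1-\eta$. Thus
$$\mathbb E[1-\operatorname{Tr}S_N]=(1-\eta)^N\omega\le\omega/e. \tag{12}$$

**All epochs.** By (12), the remaining trace at the start of epoch $j$ has expectation at most $e^{-j}$. By (3),
$$\gamma_j\ell+2\lambda_jd=3(j+1)^2\Delta\sqrt{d\ell}/s_0.$$
Any completion in step 3 satisfies $\langle X,\hat P\rangle\ge V(S)-2\|X\|(1-\operatorname{Tr}S)$. Summing (11), and using $\sum_{j\ge0}(j+1)^2e^{-j}<5.5$, we obtain
$$\mathbb E\big[\mathrm{OPT}(X)-\langle X,\hat P\rangle\big]\le\frac{100\Delta}{\varepsilon}\sqrt{d\ell L(N_0+L)}+2e^{-J}\|X\|$$
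for the auxiliary process.

The error is nonnegative, so it exceeds four times this bound with probability at most $1/4$. By (7), Algorithm 1 satisfies the claimed bound with probability at least $1-0.25-0.04>0.7$. The last assertion follows from $N_0\le C\ell\sqrt r$. ∎

## G PROOF OF THEOREM 3

By scaling, take $\Delta=1$. For a rectangular matrix $Y$, write $|Y|=\sum_{a,b}|Y_{ab}|$, and let $\operatorname{sign}(Y)$ be its entrywise sign, with $\operatorname{sign}(0)=1$.

**Lemma 5.** *Let $1\le k\le p$, $2\le L\le pk/1000$ and $\delta\le\varepsilon^2/(pk)$. Let $\mathcal Z$ be a mechanism from $\mathbb R^{p\times k}$ to the Frobenius unit ball of $\mathbb R^{p\times k}$ that is $(\varepsilon,\delta)$-DP for changes of operator norm at most one. Suppose that for every $Y$ with $\|Y\|\le pk/\varepsilon$, with probability at least $2/3$,*
$$\langle Y,\mathcal Z(Y)\rangle_+\ge\frac{|Y|}{2\sqrt{pk}}-E'.$$
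*Then $E'\ge k\sqrt{pL}/(8000\varepsilon)$.*

*Proof.* A standard Gaussian $p\times k$ matrix has expected operator norm at most $\sqrt p+\sqrt k$ (Vershynin, 2018). By Jensen's inequality, a uniform sign matrix has expected operator norm at most $\sqrt{\pi/2}$ times this, which is less than $3\sqrt p$. Its norm is therefore at most $6\sqrt p$ with probability at least $1/2$.

Let $\Xi_1,\dots,\Xi_n$ be independent sign matrices, each conditioned on this event, and set
$$n=\Big\lfloor\frac{pk}{1000L}\Big\rfloor,\qquad s=\Big\lfloor\frac L{2\varepsilon}\Big\rfloor,\qquad\nu=\frac s{6\sqrt p},\qquad Y=\nu\sum_{i=1}^n\Xi_i .$$
Then $n,s\ge1$, $\|\nu\Xi_i\|\le s$ and $\|Y\|\le ns\le pk/\varepsilon$.

The conditioning is symmetric, so each entry of $Y/\nu$ is a sum of $n$ independent uniform signs. Such a sum has second moment $n$ and fourth moment at most $3n^2$. By Hölder's inequality its expected absolute value is at least $\sqrt{n/3}$. The accuracy hypothesis thus implies
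$$\mathbb E\langle Y,\mathcal Z(Y)\rangle_+\ge\tfrac23\Big(\nu\sqrt{pkn/12}-E'\Big). \tag{13}$$

We bound the same quantity from above using privacy. The inputs $Y$ and $Y-\nu\Xi_i$ are joined by $s$ neighboring steps. Group privacy applies to them with multiplicative factor $e^{s\varepsilon}\le e^{L/2}$ and additive term
$$\delta\,\frac{e^{s\varepsilon}-1}{e^\varepsilon-1}\le\frac{\sqrt\delta}\varepsilon\le\frac1{\sqrt{pk}} .$$
The output $\mathcal Z(Y-\nu\Xi_i)$ is independent of $\Xi_i$. Hoeffding's inequality, with a factor two for the conditioning, then gives
$$\Pr\big(\langle\Xi_i,\mathcal Z(Y)\rangle>t\big)\le\min\{1,\,2e^{L/2-t^2/2}\}+\frac1{\sqrt{pk}},\qquad t\ge0 .$$
The inner product never exceeds $\sqrt{pk}$. Integrating over $0\le t\le\sqrt{pk}$ and using $L\ge2$,
$$\mathbb E\langle\Xi_i,\mathcal Z(Y)\rangle_+\le\sqrt{L+2\ln2}+\sqrt{\pi/2}+1\le3\sqrt L .$$
So the left side of (13) is at most $3n\nu\sqrt L$. Since $nL\le pk/1000$,
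$$E'\ge\nu\Big(\sqrt{pkn/12}-4.5\,n\sqrt L\Big)\ge\frac{\nu\sqrt{pkn}}7 .$$
Substituting $n\ge pk/(2000L)$ and $s\ge L/(4\varepsilon)$ proves the lemma. ∎

To prove the theorem, let $k=\min\{\lfloor\sqrt r\rfloor,\lfloor d/2\rfloor\}$ and $p=d-k$. For small $c$, the hypothesis $1\le L\le cd\sqrt r\le cd^2$ forces $d\ge3$. Then $k\ge\sqrt r/3$, $p\ge d/2\ge k$ and $L\ge2\ln d\ge2$. The numerical conditions of Lemma 5 hold once $c\le1/6000$.

Partition matrices into blocks of sizes $k$ and $p$, and put
$$\mathcal K=\Big\{P\succeq0:\ \operatorname{Tr}P=1,\ P_{11}=\frac{I_k}{2k}\Big\},\qquad X(Y)=\begin{pmatrix}0&Y^\top\\Y&0\end{pmatrix}.$$
This uses $k(k+1)/2\le r$ constraints. The linear map $Y\mapsto X(Y)$ preserves operator norms.

For $P\in\mathcal K$, the Schur complement gives $P_{22}\succeq2kP_{21}P_{21}^\top$, while $\operatorname{Tr}P_{22}=1/2$. Hence $Z=2\sqrt k\,P_{21}$ satisfies
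$$\|Z\|_F\le1,\qquad\langle X(Y),P\rangle=\langle Y,Z\rangle/\sqrt k.$$
Conversely, every $Z$ of unit Frobenius norm arises in this way, by taking $P_{22}=ZZ^\top/2$. The choice $Z=\operatorname{sign}(Y)/\sqrt{pk}$ shows that $\sqrt k\,\mathrm{OPT}(X(Y))\ge|Y|/\sqrt{pk}$.

A mechanism with error $E$ therefore gives, by post-processing, a mechanism as in Lemma 5 with $E'=\sqrt k\,E$. It follows that
$$E\ge\frac{\sqrt{kpL}}{8000\,\varepsilon}\ge\frac{c\,r^{1/4}\sqrt{dL}}\varepsilon.\qquad∎$$

## H PROOF OF COROLLARY 1

For the upper bound, apply Theorems 1 and 2 to $P=\Gamma/d$, with the $r=d$ constraints $P_{ii}=1/d$.

For the lower bound, take $\Delta=1$, $k=\lfloor\sqrt{d/2}\rfloor$ and $p=d-k^2$. As in Appendix G, for small $c$ we have $k\ge\sqrt d/3$ and $p\ge d/2\ge k$, and the numerical conditions of Lemma 5 hold.

**The objective.** Let $\Phi\in\mathbb R^{k^2\times k}$ have as its rows the unit vectors $e_a$ for $a\le k$, and $(e_a\pm e_b)/\sqrt2$ for $a<b$. Then $\Phi^\top\Phi=kI$, so $U=\Phi/\sqrt k$ has orthonormal columns. With $\beta=dpk/\varepsilon$, define
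$$X(Y)=\begin{pmatrix}-\beta(I-UU^\top)&UY^\top\\YU^\top&0\end{pmatrix}.$$
Then $\|X(Y)-X(Y')\|=\|Y-Y'\|$. If $\|Y\|\le pk/\varepsilon$, then $\|X(Y)\|\le d^3/\varepsilon$. For feasible $\Gamma$,
$$\langle X(Y),\Gamma\rangle=2\langle Y,\Gamma_{21}U\rangle-\beta\zeta,\qquad\text{where }\ \zeta=\langle I-UU^\top,\Gamma_{11}\rangle\ge0. \tag{14}$$

The Gram matrix of the rows of $\Phi$ and of $\operatorname{sign}(Y)/\sqrt k$ is feasible. It has $\zeta=0$ and $\Gamma_{21}U=\operatorname{sign}(Y)$. So the optimum is at least $2|Y|$.

**Feasible points with small penalty.** Suppose that $\zeta\le1$. Write $\Gamma=BB^\top$, where $B$ has unit rows and row blocks $B_1,B_2$. Put $R=\Phi^\top B_1/k$ and $G=RR^\top$.

The matrix $B_1-\Phi R=(I-UU^\top)B_1$ has squared Frobenius norm $\zeta$. Its row norms $z_i$ therefore satisfy $\sum_iz_i^2\le1$. If $\phi_i^\top$ is the $i$-th row of $\Phi$, then
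$$|\phi_i^\top(G-I)\phi_i|=\big|\,\|\phi_i^\top R\|^2-1\big|\le2z_i+z_i^2\le3z_i .$$
The rows $e_a$ control the diagonal of $G-I$. The off-diagonal entry $G_{ab}$ is half the difference of the quadratic forms at $(e_a\pm e_b)/\sqrt2$. If $i,i'$ index these two rows, then $G_{ab}^2+G_{ba}^2\le9(z_i^2+z_{i'}^2)$.

Summing gives $\|G-I\|_F\le3$, so $\|R\|\le2$. Consequently,
$$\|\Gamma_{21}U\|_F=\sqrt k\,\|B_2R^\top\|_F\le2\sqrt{pk}.$$

**The reduction.** Post-process $\Gamma$ to $Z=\Gamma_{21}U/(2\sqrt{pk})$ if $\zeta\le1$, and to $Z=0$ otherwise. Then $\|Z\|_F\le1$.

Let $\|Y\|\le pk/\varepsilon$. Since $\operatorname{Tr}\Gamma=d$, the first term in (14) is at most $d\|Y\|\le\beta$. So the objective is negative when $\zeta>1$. In both cases,
$$\langle X(Y),\Gamma\rangle\le4\sqrt{pk}\,\langle Y,Z\rangle_+ .$$
Error $E$ thus implies the hypothesis of Lemma 5 with $E'=E/(4\sqrt{pk})$. Hence
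$$E\ge\frac{pk^{3/2}\sqrt L}{2000\,\varepsilon}\ge\frac{c\,d^{7/4}\sqrt L}{\varepsilon}.\qquad∎$$

## I PROOF OF COROLLARY 2

**Upper bound.** Let $k=\lceil\sqrt r\rceil\le d$. Split a difference $X'-X$ of Schatten-$q$ norm at most $\Delta$ as $V_1+V_2$, where $V_1$ carries its $k$ eigenvalues of largest magnitude. Then
$$\|V_1\|_F\le k^{1/2-1/q}\Delta,\qquad\|V_2\|\le k^{-1/q}\Delta .$$

Let $G$ be a standard Gaussian vector in the space of symmetric matrices, and let $\sigma=Ck^{1/2-1/q}\Delta\sqrt L/\varepsilon$. Run Algorithm 1 on $X+\sigma G$, with sensitivity $k^{-1/q}\Delta$ and privacy parameters $(\varepsilon/2,\delta/3)$.

The output laws at $X$ and $X+V_1$ are $(\varepsilon/2,\delta/3)$-indistinguishable, by the Gaussian mechanism and post-processing. The same holds for $X+V_1$ and $X'$, by Theorem 1 applied for each fixed $G$. Chaining the two inequalities gives $(\varepsilon,\delta)$-DP, because $(1+e^{\varepsilon/2})/3\le1$.

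Since $\mathbb E\|G\|\le C\sqrt d$, Markov's inequality gives $\|G\|\le C'\sqrt d$ with probability at least $0.99$. Replacing $X$ by $X+\sigma G$ adds at most $2\sigma\|G\|$ to the error, and at most $8\sigma\|G\|$ to the last term of Theorem 2. That theorem now gives the stated bound with probability at least $0.69$.

**Lower bound.** In Appendix G, the difference $X(Y)-X(Y')$ has rank at most $2\sqrt r$. Its Schatten-$q$ norm is therefore at most $(2\sqrt r)^{1/q}\|Y-Y'\|$. The argument there applies with $\Delta$ replaced by $\Delta(2\sqrt r)^{-1/q}$. ∎
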